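# The minimax regret of cross-learning with arbitrary feedback and an unknown context distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with i.i.d. contexts and adversarial losses under cross-learning: whatever an action reveals, it reveals in every context. Schneider and Zimmert showed that, under bandit feedback, the learner does not need to know the context distribution. They asked whether there is a general method for doing without this knowledge. We give one that applies to every feedback structure. To each game we attach a one-round experimental design problem, and we bound the regret of our algorithm by its value. We prove a matching lower bound, valid even for a known distribution, for every *balanced* game. This is a condition on the losses alone, and it holds whenever the set of loss vectors is centrally symmetric. For each such game and each horizon, this determines the minimax regret up to factors polylogarithmic in the horizon and the number of actions per context. In particular, knowing the distribution is worth at most such a factor.

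The algorithm runs two coupled learners. One controls exploration and uses a held-out sample of contexts only after that sample has been retired. The other uses the samples immediately, but never affects the data that are collected.

## 1 Introduction

In a contextual decision problem, a learner sees a context, takes an action and receives some feedback. Often the feedback also describes what the action would have done in other contexts. A bidder who learns that a bid wins, for instance, can evaluate that bid at every private value. Balseiro et al. [2019] called this *cross-learning*. For $K$-armed bandits with adversarial losses and contexts drawn from a known distribution $\nu$, they obtained regret $\widetilde O(\sqrt{KT})$ against the best map from contexts to actions, however many contexts there are.

Schneider and Zimmert [2023] proved the same bound for unknown $\nu$. They noted that the same obstacle arises in many other contextual problems, and asked whether their techniques lead to a general method. Progress has been made one model at a time: for linear bandits [Liu et al., 2023; Ito, 2024] and for strongly observable feedback graphs [Huang and Huang, 2025]. For kernel bandits, Neu et al. [2024] assume a simulator for $\nu$. In all of these models a good loss estimator is available in closed form, and the task is to approximate the one expectation over $\nu$ that appears in it.

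We consider arbitrary feedback. The signal need not reveal the loss, informative actions may be expensive, and different contexts may offer different actions. We define a number $\mathfrak D_T$ through a one-round design problem, and prove that every balanced game satisfies

$$
\frac{\mathfrak D_T}{\operatorname{polylog}T}\;\le\;\mathcal R_T^{\rm known}\;\le\;\mathcal R_T^{\rm unknown}\;\le\;\mathfrak D_T\cdot\operatorname{polylog}(KT).
$$

The middle terms are the minimax regrets with and without knowledge of $\nu$, and $K$ bounds the number of actions in a single context. The factors do not depend on the number of contexts, the total number of actions, the number of signals or any dimension. The upper bound, with an added $\sqrt T$, holds for unbalanced games too. To our knowledge the characterization is new even for known $\nu$.

Without contexts, general feedback is studied through exploration by optimization [Lattimore and Szepesvári, 2020b], the information ratio [Lattimore, 2022] and the decision-estimation coefficient [Foster et al., 2022]. Applying these with policies as actions costs the logarithm of the number of policies, which is linear in the number of contexts. The closest relative of our design problem is the objective of Di Gennaro et al. [2025] for linear partial monitoring, which also adds an exploration cost to an average over pairs of actions.

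**Techniques.** We never estimate the distribution of the played action. Instead, the current context is added to a held-out pool, and we solve the design problem for the empirical distribution of that pool. Exchangeability transfers the guarantee to $\nu$. The larger difficulty is to keep a pool valid for many rounds while the policy learns from it. We do this with two learners and a dyadic schedule of pools.

### 1.1 Applications

**Feedback graphs with sleeping arms.** We obtain a formula for the minimax regret for every directed graph, every family of availability sets and every horizon. No observability assumption is needed.

**Linear partial monitoring.** We obtain a formula for every symmetric convex parameter set. The upper bound for kernel bandits without a simulator is a special case.

**First-price auctions.** Suppose the law of the highest competing bid changes adversarially but has a $\beta$-Hölder distribution function. With binary feedback and an unknown value distribution, we get regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$.

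| Work | Feedback | Distribution | Regret |
|---|---|---|---|
| Balseiro et al. [2019] | bandit | known | $\sqrt{KT}$ |
| Schneider and Zimmert [2023] | bandit | unknown | $\sqrt{KT}$ |
| Huang and Huang [2025] | strongly observable graph $G$ | unknown | $\sqrt{\alpha(G)T}$ |
| This paper | arbitrary | unknown | $\mathfrak D_T+\sqrt T$, tight for each balanced game |

*Table 1: Cross-learning with adversarial losses, omitting logarithms. Here $\alpha(G)$ is the independence number.*

## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a function $f$ and a measure $\mu$ on a finite set, $f(\mu)=\sum_b\mu(b)f(b)$. We take $K\ge2$ and put $L=\lceil\log_2(2KT)\rceil$.

**Games.** A game has a finite action set $\mathcal A$, a finite signal alphabet $\Sigma$ and finitely many context *types*. A type $\tau$ specifies:

- a set $A_\tau\subseteq\mathcal A$ of at most $K$ available actions;
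- a compact convex set $\mathcal M_\tau$ of *environments* $P=(\ell_P,(P_b)_{b\in\mathcal A})$, where $\ell_P\in\mathbb R^{A_\tau}$ is a loss vector and $P_b\in\Delta(\Sigma)$ is the law of the signal of action $b$;
- a set $A^*_\tau\subseteq A_\tau$ of *candidates* that contains a minimizer of each $\ell_P$.

One may always take $A^*_\tau=A_\tau$. Convexity is no restriction, since the adversary can randomize. We scale the losses so that the largest possible loss difference between two candidates is $1$. (If it is $0$, the game is trivial.) The upper bound uses only that it is at most $1$.

The game is played on a finite set $\mathcal C$ of contexts, each with a known type $\tau(c)$. An oblivious adversary fixes $P_{t,c}\in\mathcal M_{\tau(c)}$, with loss vector $\ell_{t,c}$, for all $t$ and $c$. In round $t$, the learner sees an independent draw $c_t\sim\nu$ and plays $A_t\in A_{\tau(c_t)}$. For every $c\in\mathcal C$ it then receives an independent signal with law $(P_{t,c})_{A_t}$. The upper bound also allows the signals within a round to be dependent. The regret is

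$$
\operatorname{Reg}=\max_\pi\ \mathbb E\sum_{t=1}^T\big[\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\pi(c_t))\big],
$$

where $\pi$ ranges over all maps from contexts to available actions. By convexity, some optimal $\pi$ uses only candidates. We want guarantees that hold for any number of contexts, so we define

$$
\mathcal R_T^{\rm known}=\sup_{\mathcal C}\sup_\nu\inf_{\rm alg}\sup_{(P_{t,c})}\operatorname{Reg},
\qquad
\mathcal R_T^{\rm unknown}=\sup_{\mathcal C}\inf_{\rm alg}\sup_\nu\sup_{(P_{t,c})}\operatorname{Reg}.
$$

**Balanced games.** A game is *$\kappa$-balanced*, for $\kappa\ge1$, if the following holds. For all $\tau$, all $a,a'\in A^*_\tau$ and all $P\in\mathcal M_\tau$, there is $Z\in\mathcal M_\tau$ such that both $a$ and $a'$ are optimal in $\frac1\kappa P+(1-\frac1\kappa)Z$.

The condition does not involve the signals. It holds with $\kappa=2$ if for each $P$ there is $Z$ with $\ell_P+\ell_Z$ constant on the candidates. This covers arbitrary losses in $[0,1]$, and linear, kernel or Lipschitz losses, also after adding dominated actions that buy information. By "balanced" we mean that $\kappa$ is a constant.

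**The design problem.** A *question* is a triple $x=(\tau,a,a')$ with $a,a'\in A^*_\tau$. Let $\mathcal X$ be the set of questions, and write $A_x=A_\tau$ and $\mathcal M_x=\mathcal M_\tau$. The answer to $x$ in environment $P$ is

$$d_x(P)=\ell_P(a')-\ell_P(a)\in[-1,1].$$

Let $p^0_x=\frac12(\delta_a+\delta_{a'})$. The price of playing $p\in\Delta(A_x)$ instead of $p^0_x$ is

$$\operatorname{cost}_x(p)=\max_{P\in\mathcal M_x}\big[\ell_P(p)-\ell_P(p^0_x)\big]_+ .$$

Let $h(\mu,\mu')=\sum_\sigma\frac{(\mu(\sigma)-\mu'(\sigma))^2}{\mu(\sigma)+\mu'(\sigma)}\in[0,2]$ be the triangular divergence, which is jointly convex and continuous. For a finite measure $\rho$ on $\mathcal A$, define the modulus

$$
\omega_x(\rho)=\max_{P,P'\in\mathcal M_x}\Big\{d_x(P)-d_x(P')-\sum_b\rho(b)\,h(P_b,P'_b)\Big\}\in[0,2].
$$

Finally, let

$$
D(\gamma)=\max_{\lambda\in\Delta(\mathcal X)}\ \min_{(p_x\in\Delta(A_x))_x}\ \sum_x\lambda(x)\big[\operatorname{cost}_x(p_x)+\omega_x(\gamma\bar p)\big],
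\qquad \bar p=\sum_x\lambda(x)p_x,
\tag{1}
$$

$$\mathfrak D_T=\inf_{\gamma>0}\{\gamma+T\,D(\gamma)\}.$$

Thus each question pays for its own exploration, but is answered using the exploration of the whole population.

### 2.1 Challenges to extending existing algorithms

Schneider and Zimmert freeze a snapshot of the policy for about $\sqrt{KT}$ rounds. They estimate its action probabilities from a fresh sample of similar size, and insert these into importance weights. Two parts of this plan fail in general.

First, $\mathcal A$ may be much larger than $T$, so the law of the played action cannot be estimated. Both the right exploration and the right estimator solve optimization problems that depend on $\nu$, and we have no stability for their solutions.

Second, the time scales do not match. Let $\gamma$ be the target regret. With $N$ held-out contexts, the error that we can guarantee per round contains a term of order $\gamma/N$. We therefore need $N\approx T$. But exponential weights stays close to a snapshot for only about $\gamma$ rounds. One pool must serve a policy that changes many times, and those changes are computed from the pool itself.

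### 2.2 Our techniques

Throughout the upper bound, fix $\gamma\ge\sqrt T$ and put $\varepsilon=\max\{D(\gamma),\gamma/T\}$. Note that $\gamma\varepsilon\ge1$. We assume $\varepsilon\le1/2$, since otherwise playing any candidates gives regret at most $T\le2T\varepsilon$.

**Answering questions from a pool.** The following lemma resolves the first difficulty. It is proved in Appendix B.

**Lemma 1.** *For every integer $N\ge1$ there is a procedure, called a survey of size $N$, of the following form. It receives a pool of $\lfloor N/L\rfloor$ independent questions from an unknown $\lambda$ and computes widths $w:\mathcal X\to[\varepsilon,1]$. It then receives a fresh question $z\sim\lambda$, selects a random $p\in\Delta(A_z)$ and plays $A\sim p$. For each question $x$ and signal $\sigma$, it returns an estimate $\hat d_x(\sigma)$ with $|\hat d_x(\sigma)|\le10L\gamma$. Moreover:*

*(a) $\mathbb E\,w(\lambda)\le L\varepsilon$ and $\mathbb E\operatorname{cost}_z(p)\le2\varepsilon$.*

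*(b) Fix $x$ and $P\in\mathcal M_x$, and let $\sigma\sim P_A$. With probability at least $1-8Le^{-10L}$ over the pool,*

$$
\big|\mathbb E[\hat d_x(\sigma)\mid\text{pool}]-d_x(P)\big|+\frac{\mathbb E[\hat d_x(\sigma)^2\mid\text{pool}]}{L\gamma}\ \lesssim\ w(x)+\frac{\gamma L^3}{N}.
$$

The last term is the same for all questions. Over a block of $N$ rounds it sums to $\gamma L^3$, whatever the value of $N$.

**A scout and a follower.** For the second difficulty, we give each dyadic block of rounds its own pool. A *scout* policy decides which questions are asked, and it reads the estimates of a block only after the block ends. Every pool in use is then independent of the questions put to it. Short blocks keep the scout up to date, and long blocks remove the errors that short blocks accumulate.

The scout's information is delayed, so we do not claim that it has low regret. A *follower* reads the estimates from the largest pool without delay, and does have low regret. We keep the two policies within a constant factor of each other. The surveys can then be run as one component of a mixture whose loss is nearly that of the follower.

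## 3 Main result and analysis

### 3.1 The algorithm

In round 1, play any candidate. Then, for $n=1,2,4,\dots$, run a new *phase* on rounds $n+1,\dots,2n$, stopping at $T$. A phase retains nothing from the past except the first $n$ contexts. We describe one phase and number its rounds $1,\dots,n$.

A *block of level $k$* is an interval $(i2^k,(i+1)2^k]\subseteq(0,n]$. There are at most $L$ levels, and we denote the top one by $\star$. Each block of length $N$ receives $\lfloor N/L\rfloor$ of the retained contexts as its pool. This uses at most $n$ contexts in all, so we take the pools to be disjoint.

Let $C_0\ge30$ be a sufficiently large universal constant, and set

$$\Gamma=C_0\gamma L^3,\qquad\eta=\frac1{5L\Gamma},\qquad\alpha=\frac{\text{number of levels}}{3L}\le\frac13 .$$

The scout and the follower keep scores $V_t(c,a)$ and $U_t(c,a)$ for each context $c$ and candidate $a$.

---

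**Algorithm 1** (one phase). Set $V_0=U_0=0$. For $t=1,\dots,n$:

1. For each $c$, define distributions on the candidates by $s_t(c,\cdot)\propto e^{\eta V_{t-1}(c,\cdot)}$ and $q_t(c,\cdot)\propto e^{\eta U_{t-1}(c,\cdot)}$.

2. For each level $k$, take the pool of the level-$k$ block containing $t$. Turn each context $c$ in it into a question $(\tau(c),a,a')$, using fresh independent draws $a,a'\sim s_t(c,\cdot)$. Set up a survey of size $2^k$ on these questions, with widths $w^{t,k}$.

3. Observe $c_t$. Each level is selected with probability $1/(3L)$, and no level is selected with probability $1-\alpha$.
   - If level $k$ is selected, turn $c_t$ into a question in the same way. Let that level's survey choose $A_t$ and return estimates $\hat d^{t,k}$.
   - Otherwise, draw $A_t$ from $(q_t(c_t,\cdot)-\alpha s_t(c_t,\cdot))/(1-\alpha)$. If this vector has a negative entry, use $q_t(c_t,\cdot)$.

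4. Observe the signals $\sigma_{t,c}$. For all $k,c,a$, put
$$
\hat r_{t,k}(c,a)=3L\,\mathbb I(k\text{ selected})\sum_{a'}s_t(c,a')\,\hat d^{t,k}_{(\tau(c),a,a')}(\sigma_{t,c}),
$$
$$
w_{t,k}(c,a)=\sum_{a'}s_t(c,a')\,w^{t,k}(\tau(c),a,a'),\qquad w_t=\sum_kw_{t,k}.
$$

5. Update, coordinate by coordinate,
$$
V_t=\min_{k:\ 2^k\text{ divides }t}\Big\{V_{t-2^k}+\sum_{t-2^k<i\le t}(\hat r_{i,k}+C_0w_{i,k})+\Gamma\Big\},
$$
$$
U_t=\min\{V_t,\ U_{t-1}+\hat r_{t,\star}+3C_0w_t\}.
$$

---

**Theorem 1.** *For every game, every $\mathcal C$, every $\nu$ and every $\gamma\ge\sqrt T$, the algorithm has $\operatorname{Reg}\lesssim L^6\gamma+L^2\,T D(\gamma)$. Hence*

$$\mathcal R_T^{\rm unknown}\lesssim L^6\big(\mathfrak D_T+\sqrt T\big).$$

**Theorem 2.** *Every $\kappa$-balanced game satisfies $\mathfrak D_T\ge\sqrt T/2$ and*

$$\mathcal R_T^{\rm known}\gtrsim\frac{\mathfrak D_T}{\kappa+\log^3(2T)} .$$

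Together they give our main result.

**Corollary 1.** *For every $\kappa$-balanced game and every $T$,*

$$
\frac{\mathfrak D_T}{\kappa+\log^3(2T)}\ \lesssim\ \mathcal R_T^{\rm known}\ \le\ \mathcal R_T^{\rm unknown}\ \lesssim\ L^6\,\mathfrak D_T .
$$

Both minimax regrets take the worst case over all $\nu$. This cannot be relaxed to an arbitrary family of distributions, because of a phenomenon identified by Robins and Ritov [1997].

**Proposition 1.** *For every $T$ there are a $2$-balanced game with $K=2$ and a family of context distributions on which the minimax regret is $O(\sqrt T)$ if $\nu$ is known, and at least $T/7$ if only the family is known.*

**Computational efficiency.** These results are statistical. The surveys solve convex programs over $\mathcal M_\tau$ and average over subsets of a pool, and we do not claim polynomial running time. We have not optimized the logarithms.

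### 3.2 Analysis overview

For Theorem 1, fix a context and let $r_t(a)=\ell_t(s_t)-\ell_t(a)$. Each $\hat r_{t,k}$ estimates $r_t$. The score $V_t$ is the best upper confidence bound on $\sum_{i\le t}r_i$ that can be assembled from completed blocks. Any interval splits into at most $2L$ blocks. So over any interval, $V$ gains on the true sum by at most a multiple of the widths plus $4L\Gamma$.

The follower's bonus covers the widths, which gives $V_t-1/\eta\le U_t\le V_t$. Capping $U_t$ at $V_t$ can only lower the exponential-weights potential. The usual analysis therefore bounds the follower's regret by its average width, and this is comparable to the scout's average width. As in Neu and Olkhovskaya [2020], we finish by averaging over the context. The details are in Appendix C.

For Theorem 2, the dual of (1) gives each question two environments that are hard to distinguish, and a third that makes exploration expensive. Balance lets us combine them near a tie. We then assign one context to each question and use Assouad's method. One extra step is needed: a context that has learned its environment might explore for free on behalf of the others. We prevent this by choosing the size of each perturbation separately. The details are in Appendix D.

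## 4 Applications

We use the fact that $h(\mathrm{Ber}(u),\mathrm{Ber}(u'))\ge2(u-u')^2$, with equality if $u+u'=1$.

### 4.1 Feedback graphs with sleeping arms

Let the environments be the distributions over loss vectors in $\{0,1\}^K$. Let $O(a)$ be the set of arms that reveal the loss of $a$. The types are an arbitrary family of nonempty availability sets, not all singletons.

**Corollary 2.** *With $\nu$ known or unknown, the minimax regret is $\widetilde\Theta(\inf_\gamma\{\gamma+TD'(\gamma)\})$, where*

$$
D'(\gamma)=\max_\lambda\min_{(p_x)}\sum_{x=(\tau,a,a')}\lambda(x)\Big[\|p_x-p_x^0\|_1+\frac{\mathbb I(a\ne a')}{1+\gamma\bar p(O(a))}+\frac{\mathbb I(a\ne a')}{1+\gamma\bar p(O(a'))}\Big].
$$

*Proof.* The game is $2$-balanced, $\operatorname{cost}_x(p)=\frac12\|p-p^0_x\|_1$, and $\omega_x=0$ if $a=a'$. Suppose $a\ne a'$. If the mean loss of $a$ differs by $\delta$ between $P$ and $P'$, then data processing gives $h(P_b,P'_b)\ge2\delta^2$ for $b\in O(a)$. Conversely, let only that coordinate be random, with means $(1\pm\delta)/2$. Then $h(P_b,P'_b)=2\delta^2\,\mathbb I(b\in O(a))$. The same holds for $a'$. Optimizing over $\delta\in[0,1]$ gives

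$$\omega_x(\rho)\asymp\frac1{1+\rho(O(a))}+\frac1{1+\rho(O(a'))}.$$

Hence $D\asymp D'$, and Corollary 1 applies. ∎

For $O(a)=\{a\}$, the choice $p_x=p_x^0$ gives $D'(\gamma)\le2K/\gamma$. This recovers the $\widetilde O(\sqrt{KT})$ regret bound of Schneider and Zimmert.

### 4.2 Linear partial monitoring

Let $\Theta\subset\mathbb R^d$ be compact, convex and symmetric. Under $\theta\in\Theta$, action $a$ has loss $\frac12\langle\psi_{\tau,a},\theta\rangle$ in type $\tau$. Action $b$ returns a bit with mean $\frac12(1+\langle\phi_b,\theta\rangle)$.

**Corollary 3.** *With the losses scaled as in Section 2, and with $\nu$ known or unknown, the minimax regret is $\widetilde\Theta(\mathfrak D_T)$, where*

$$
\omega_x(\rho)=\max_{\theta\in\Theta}\Big\{\langle\psi_{\tau,a'}-\psi_{\tau,a},\theta\rangle-2\sum_b\rho(b)\langle\phi_b,\theta\rangle^2\Big\}.
$$

*The hidden factors do not depend on $d$.*

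*Proof.* The game is $2$-balanced. In the definition of $\omega_x$, replace a pair $(\theta_1,\theta_2)$ by $\pm(\theta_1-\theta_2)/2$. This preserves the difference of the answers and does not increase $h$. ∎

Kernel bandits are the case where $\psi_{\tau,a}=\phi_a$, $\|\phi_a\|\le1$ and $\Theta$ is the unit ball. Take $p_x=p^0_x$ and $S=\sum_b\bar p(b)\phi_b\phi_b^\top$. Completing the square gives

$$\omega_x(\gamma\bar p)\le\frac{\|\phi_{a'}-\phi_a\|^2_{(S+I/T)^{-1}}}{8\gamma}+\frac{2\gamma}T.$$

So $D(\gamma)\le d_T/(2\gamma)+2\gamma/T$, where $d_T=\max_{\bar p}\operatorname{tr}\big(S(S+I/T)^{-1}\big)$ is the effective dimension. The regret is $\widetilde O(\sqrt{T(1+d_T)})$, with no simulator.

### 4.3 First-price auctions with smooth adversarial competition

A bidder with value $v$ who bids $b$ in round $t$ has expected utility $(v-b)F_t(b)$, where $F_t$ is the distribution function of the highest competing bid. The bidder sees only whether the bid won. Values are i.i.d. from an unknown law on $[0,1]$.

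**Corollary 4.** *If $F_1,\dots,F_T$ lie in a fixed Hölder ball of order $\beta\ge1$, then regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$ is achievable.*

*Proof.* Constants here may depend on the ball. Round values and bids to multiples of $1/T$, at a total cost of $O(1)$, and allow only $b\le v$. Take $p_x=p^0_x$. Then

$$\omega_x(\gamma\bar p)\le\sum_{e\in\{a,a'\}}\sup_f\big\{|f(e)|-\gamma f^2(\bar p)\big\},$$

where $f$ ranges over differences of two members of the ball.

Split $[0,1]$ into $m$ equal cells. On each cell, $f$ is within $\zeta=O(m^{-\beta})$ of a polynomial $g$ of degree less than $\lceil\beta\rceil$. Fix a cell of $\bar p$-mass $u>0$, let $\mu$ be $\bar p$ conditioned on it, and put $M=\min\{\gamma u,1/\zeta\}$. Let $\Lambda(e)$ be the sum of the squares of an orthonormal basis of these polynomials in $L^2(\mu)$. Then $g(e)^2\le\Lambda(e)g^2(\mu)$ on the support of $\mu$, and $\Lambda(\mu)\le\lceil\beta\rceil$. Therefore

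$$|f(e)|-\gamma f^2(\bar p)\le|g(e)|+\zeta-M\big(\tfrac12g^2(\mu)-\zeta^2\big)\le2\zeta+\frac{\Lambda(e)}{2M}.$$

Averaging over $e\sim\bar p$ gives $D(\gamma)=O(m^{-\beta}+m/\gamma)$. Apply Theorem 1 with $m=\lceil T^{1/(2\beta+1)}\rceil$ and $\gamma=\sqrt{mT}$. ∎

## 5 Conclusion

We gave a single method for cross-learning with an unknown context distribution under arbitrary feedback. For every balanced game it matches, up to logarithmic factors, the worst-case regret of the best learner that knows the distribution. Two questions remain open. For unbalanced games, such as those whose rates depend on the curvature of the loss, we prove only the upper bound, and we do not know whether the two minimax regrets always agree. We also do not know for which games the optimal regret can be attained in polynomial time.

## A Auxiliary lemmas

We use the minimax theorem for continuous convex-concave functions on compact convex sets, and the following form of Freedman's inequality.

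**Lemma 2** (see Lattimore and Szepesvári [2020a], Exercise 5.15). *Let $X_1,\dots,X_n$ be adapted, with $|X_j|\le M$. With probability at least $1-2e^{-\iota}$,*

$$\Big|\sum_j(X_j-\mathbb E_{j-1}X_j)\Big|\le\frac1{2M}\sum_j\mathbb E_{j-1}X_j^2+2M\iota .$$

We always take $\iota=10L$. If $X_j\ge0$, the right side is at most $\frac12\sum_j\mathbb E_{j-1}X_j+2M\iota$.

**Lemma 3.** *The function $D$ is nonincreasing and at most $2$. For $\delta\in(0,1]$ we have $\delta D(\delta\gamma)\le D(\gamma)$. In a $\kappa$-balanced game, $\mathfrak D_T\ge\sqrt T/2$.*

*Proof.* Monotonicity is clear, and $p_x=p^0_x$ gives $D\le2$.

Contract a pair $P,P'$ toward its midpoint by the factor $\delta$. This multiplies $d_x(P)-d_x(P')$ by $\delta$ and each $h(P_b,P'_b)$ by $\delta^2$. So $\omega_x(\rho)\ge\delta\,\omega_x(\delta\rho)$. Since costs are nonnegative, $D(\gamma)\ge\delta D(\delta\gamma)$.

By our scaling, some $x$ and $P$ have $|d_x(P)|=1$. Balance gives $P'$ with $d_x(P')=0$. Taking $\lambda=\delta_x$ and contracting this pair,

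$$D(\gamma)\ge\max_{\delta\in[0,1]}(\delta-2\gamma\delta^2)\ge\min\Big\{\frac12,\frac1{8\gamma}\Big\}.$$

The last claim follows. ∎

The next lemma is a version of the classical duality between two-point testing and linear estimation on a convex class [Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019]. Write $\rho P[f]=\sum_{b,\sigma}\rho(b)P_b(\sigma)f(b,\sigma)$.

**Lemma 4.** *For every $x$ and $\rho$ there are $g_0\in\mathbb R$ and $g:\mathcal A\times\Sigma\to[-1,1]$ such that, for all $P\in\mathcal M_x$,*

$$\big|g_0+2\rho P[g]-d_x(P)\big|+\rho P[g^2]\le\omega_x(\rho)/2 .$$

*Proof.* For $u,u'\ge0$ we have $\frac{(u-u')^2}{u+u'}=\max_{|g|\le1}\{2g(u-u')-g^2(u+u')\}$. Hence

$$\omega_x(\rho)=\max_{P,P'}\min_g\Big\{\big(d_x(P)-\rho P[2g-g^2]\big)+\big(\rho P'[2g+g^2]-d_x(P')\big)\Big\}.$$

The objective is affine in $(P,P')$ and convex in $g$, so the maximum and minimum can be exchanged. For the optimal $g$, let $m_1$ and $m_2$ be the maxima of the two brackets. Then $m_1+m_2=\omega_x(\rho)$, and $g_0=(m_1-m_2)/2$ has the required property. ∎

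## B Proof of Lemma 1

### B.1 A design that serves a missing question

Fix an integer $m\ge1$ and a set $B\subseteq\mathcal X$ of *active* questions.

For each multiset $S'$ of $n'\in[1,2m]$ questions, fix a minimizer $(p^{S'}_z)$ of the inner problem in (1), for the uniform distribution on $S'$ and the parameter $\gamma n'/(2m)$. By Lemma 3,

$$
\sum_{z\in S'}\Big[\operatorname{cost}_z(p^{S'}_z)+\omega_z\Big(\frac\gamma{2m}\sum_{z'\in S'}p^{S'}_{z'}\Big)\Big]\le n'D\Big(\frac{\gamma n'}{2m}\Big)\le2m\varepsilon .
\tag{2}
$$

Consider a list $S=(z_1,\dots,z_j)$ with $j\le2m$. Let $\xi_i$ be independent fair bits for the active $z_i$, and let $\xi_i=0$ for the others. Let $S'$ be the multiset of those $z_i$ with $\xi_i=1$. Define

$$\rho^S=\frac\gamma m\sum_{i}\mathbb E_\xi\big[\xi_i\,p^{S'}_{z_i}\big].$$

This measure does not depend on the order of $S$. Write $S-i$ for the list with $z_i$ deleted.

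**Lemma 5.** *If $S$ has $n_B$ active entries, then*

$$\sum_{i:\,z_i\in B}\omega_{z_i}(\rho^{S-i})\le4m\varepsilon+\frac{5\gamma L\,n_B}m .$$

*Proof.* All sums are over active indices. For each $i$, fix a pair $P,P'$ attaining $\omega_{z_i}(\rho^{S-i})$. Put $G_i=d_{z_i}(P)-d_{z_i}(P')$ and $h_i(b)=h(P_b,P'_b)$. These do not depend on $\xi$. Inserting these pairs into (2) gives

$$\sum_i\xi_iG_i\le2m\varepsilon+\frac\gamma{2m}\sum_k\xi_k\sum_i\xi_i\,h_i(p^{S'}_{z_k}).$$

We now use an offset symmetrization, as in Liang et al. [2015]. Let

$$X_b=\sum_i\big(\xi_i-2(1-\xi_i)\big)h_i(b).$$

Since $e^u+e^{-2u}\le2$ on $[0,2/5]$, we have $\mathbb Ee^{X_b/5}\le1$. So for each $k$,

$$\mathbb E\max_{b\in A_{z_k}}[X_b]_+\le5\ln(K+1)\le5L.$$

It follows that

$$\frac12\sum_iG_i\le2m\varepsilon+\frac{5\gamma Ln_B}{2m}+\sum_i\mathbb E\Big[(1-\xi_i)\frac\gamma m\sum_k\xi_k\,h_i(p^{S'}_{z_k})\Big].$$

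Given $\xi_i=0$, the multiset $S'$ is distributed as the subsample of $S-i$. So the $i$-th expectation equals $\frac12h_i(\rho^{S-i})$. Since $G_i-h_i(\rho^{S-i})=\omega_{z_i}(\rho^{S-i})$, the lemma follows. ∎

### B.2 One stage

A *stage* has an active set $B$ and a pool $z_1,\dots,z_{2m-1}$ drawn independently from $\lambda$. Put $S_j=(z_1,\dots,z_j)$ and

$$\bar\omega_x=\frac1m\sum_{j=m}^{2m-1}\omega_x(\rho^{S_j}).$$

Given a fresh question $z$, the stage draws $j$ uniformly from $\{m,\dots,2m-1\}$, forms the list $S=(z_1,\dots,z_{j-1},z)$ and draws its bits $\xi$. It plays from $p=p^{S'}_z$ if $\xi_j=1$, and from $p=p^0_z$ otherwise. Its estimate for $x$ is

$$\tilde d_x(\sigma)=g_0+\frac{2\gamma j}m\,\xi_j\,g(A,\sigma),$$

where $(g_0,g)$ is a fixed choice from Lemma 4 for $(x,\rho^S)$.

Placing the new point inside the sample follows Haussler et al. [1994]. The forward and backward martingale argument below was used for classification by Wu et al. [2023] and Aden-Ali et al. [2023].

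**Lemma 6.**

*(a) $\mathbb E\sum_{x\in B}\lambda(x)\bar\omega_x\le4\varepsilon+5\gamma L\lambda(B)/m$ and $\mathbb E\operatorname{cost}_z(p)\le2\varepsilon$.*

*(b) Fix $x$ and $P\in\mathcal M_x$. Let $\sigma\sim P_A$ and $Y=\tilde d_x(\sigma)-d_x(P)$. Then $|Y|\le9\gamma$ for every value of $\sigma$. With probability at least $1-8e^{-10L}$ over the pool,*

$$\big|\mathbb E[Y\mid\text{pool}]\big|+\frac1\gamma\mathbb E[Y^2\mid\text{pool}]\lesssim\bar\omega_x+\frac{\gamma L}m .$$

*Proof.* (a) Apply Lemma 5 to $j+1$ independent questions, take expectations and divide by $j+1\ge m$. Exchangeability gives the first bound for each $j$. Similarly, (2) and $\operatorname{cost}_z(p^0_z)=0$ bound the expected cost by $2m\varepsilon/j\le2\varepsilon$.

(b) Write $\omega_j=\omega_x(\rho^{S_j})$. Let $f_j$ and $u_j$ be the mean and second moment of $Y$ when the stage uses the list $S_j$, with $z_j$ as the fresh question. Both are functions of $S_j$.

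Let $f_j^\to,u_j^\to$ be their conditional expectations given $z_1,\dots,z_{j-1}$. By construction,

$$\mathbb E[Y\mid\text{pool}]=\frac1m\sum_jf_j^\to,\qquad\mathbb E[Y^2\mid\text{pool}]=\frac1m\sum_ju_j^\to .$$

Let $\mathcal G_j$ be generated by the multiset of $S_j$ and by $z_{j+1},z_{j+2},\dots$. These $\sigma$-fields increase as $j$ decreases, and $f_j,u_j$ are $\mathcal G_{j-1}$-measurable. Let $f_j^\leftarrow,u_j^\leftarrow$ be the conditional expectations given $\mathcal G_j$.

Given $\mathcal G_j$, the pair $(g_0,g)$ is fixed and $z_j$ is uniform on the multiset. So the estimate has mean $g_0+2\rho^{S_j}P[g]$ and variance at most $(4\gamma j/m)\,\rho^{S_j}P[g^2]$. Lemma 4, together with $\omega_j\le2$ and $\gamma\ge1$, gives

$$|f_j^\leftarrow|\le\omega_j/2,\qquad u_j^\leftarrow\le4\gamma\omega_j+\omega_j^2/4\le5\gamma\omega_j .$$

The estimate is always within $8\gamma$ of this mean, so $|Y|\le9\gamma$. Hence $f_j^2\le u_j\le81\gamma^2$.

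Apply Lemma 2 to $(u_j)$, once forward and once backward:

$$\sum_ju_j^\to\lesssim\sum_ju_j+\gamma^2L\lesssim\sum_ju_j^\leftarrow+\gamma^2L\lesssim\gamma m\bar\omega_x+\gamma^2L .$$

Apply it to $(f_j)$ in both directions:

$$\Big|\sum_jf_j^\to\Big|\le\Big|\sum_jf_j^\leftarrow\Big|+\frac1{18\gamma}\sum_j(u_j^\to+u_j^\leftarrow)+360\gamma L\lesssim m\bar\omega_x+\gamma L .$$

Dividing by $m$ completes the proof. ∎

### B.3 Combining the stages

Lemma 6 controls $\bar\omega_x$ only on average over $x$. To make the dependence on the pool size uniform in $x$, we pass poorly served questions to further stages, in the manner of boosting.

Let $m=\lfloor N/(2L^2)\rfloor$. If $m=0$, then $\gamma L^3/N\ge1$, and Lemma 1 holds with $p=p^0_z$, $\hat d=0$ and $w=\varepsilon$.

Otherwise $m\ge N/(4L^2)$. Set up stages $i=0,\dots,L-1$ on disjoint parts of the pool. Their active sets are $B_0=\mathcal X$ and

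$$B_{i+1}=\{x\in B_i:\ \bar\omega^{(i)}_x>\theta_i\},\qquad\theta_i=8\cdot2^i\varepsilon+\frac{10\gamma L}m .$$

The set $B_i$ is independent of the pool of stage $i$. If $\mathbb E\lambda(B_i)\le2^{-i}$, then Lemma 6(a) and Markov's inequality give

$$\mathbb E\lambda(B_{i+1})\le\frac{4\varepsilon+5\gamma L2^{-i}/m}{\theta_i}=2^{-i-1}.$$

So $\mathbb E\lambda(B_i)\le2^{-i}$ for all $i$.

Since $\bar\omega^{(i)}_x\le2$, the set $B_{i+1}$ is empty once $2^i\varepsilon\ge1/4$. This happens for some $i\le L-1$. Let $i(x)$ be the last stage at which $x$ is active, and put $w(x)=2^{i(x)}\varepsilon\in[\varepsilon,1]$. Then

$$\mathbb Ew(\lambda)\le\sum_i2^i\varepsilon\,\mathbb E\lambda(B_i)\le L\varepsilon.$$

The survey runs a uniformly random stage $i$ and returns $\hat d_x=L\,\mathbb I(i=i(x))\,\tilde d^{(i)}_x$. The cost bound and $|\hat d_x|\le10L\gamma$ follow from Lemma 6.

For (b), take a union bound of Lemma 6(b) over the stages. We have $\bar\omega^{(i(x))}_x\le\theta_{i(x)}\lesssim w(x)+\gamma L^3/N$, which bounds the bias. The second moment is at most $2L(1+\mathbb E[Y^2\mid\text{pool}])$, where $Y$ is the error of stage $i(x)$. Since $1\le\gamma\varepsilon\le\gamma w(x)$, this proves (b). ∎

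## C Detailed proof of Theorem 1

We analyze one phase. A truncated last phase is handled identically. Let $\lambda_t$ be the law of $(\tau(c),a,a')$ when $c\sim\nu$ and $a,a'\sim s_t(c,\cdot)$.

### C.1 High probability events

**Lemma 7.** *Given $s_t$, the questions in each pool used in round $t$ are i.i.d. with law $\lambda_t$.*

*Proof.* Give each round an independent seed. It determines the context, all of the learner's coin flips in that round, and the signals that each action would produce. The seeds are independent of the pools.

The estimate $\hat r_{t,k}$ is zero unless the level-$k$ survey chose the action. So $\hat r_{t,k}$ and $w_{t,k}$ are functions of $s_t$, the seed of round $t$ and the pool of the current level-$k$ block. In particular, they do not involve $q_t$.

By induction, $V_t$ is a function of the seeds up to round $t$ and the pools of the blocks that end by round $t$. Thus $s_t$ is independent of the pools of the blocks containing $t$. ∎

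Now fix a context $c$ and drop it from the notation. Put

$$r_t(a)=\ell_t(s_t)-\ell_t(a)=\sum_{a'}s_t(a')\,d_{(\tau,a,a')}(P_t).$$

**Lemma 8.** *If $C_0$ is large enough, the following event $G_c$ has probability at least $1-1/T$. For every level $k$, every interval $I$ contained in a level-$k$ block and every candidate $a$,*

$$\Big|\sum_{t\in I}\big(\hat r_{t,k}(a)-r_t(a)\big)\Big|\le C_0\sum_{t\in I}w_{t,k}(a)+\Gamma. \tag{3}$$

*In addition,*

$$\sum_t\big\langle q_t,\ \hat r_{t,\star}-r_t+2\eta\hat r_{t,\star}^2\big\rangle\lesssim\sum_t\langle q_t,w_t\rangle+\gamma L^3. \tag{4}$$

*Proof.* Let $\mathbb E_t$ condition on all pools, all earlier rounds and Step 2 of round $t$. Under $\mathbb E_t$, the question formed from $c_t$ has law $\lambda_t$. Put $\tilde w_{t,k}=w_{t,k}+\gamma L^3/2^k$.

The environment $P_t$ is fixed in advance. By Lemma 7, we may apply Lemma 1(b) to every round, level and pair of candidates. Outside an event of probability $8TK^2L^2e^{-10L}$, this and Jensen's inequality give, in every coordinate,

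$$|\mathbb E_t\hat r_{t,k}-r_t|\lesssim\tilde w_{t,k},\qquad\mathbb E_t\hat r_{t,k}^2\lesssim L^2\gamma\,\tilde w_{t,k}.$$

Also, $|\hat r_{t,k}|\le30L^2\gamma$ always. Apply Lemma 2 for each $k$, $I$ and $a$. The left side of (3) is then at most a universal multiple of

$$\sum_{t\in I}\tilde w_{t,k}(a)+\gamma L^3\le\sum_{t\in I}w_{t,k}(a)+2\gamma L^3.$$

This multiple does not depend on $C_0$, so (3) holds for large $C_0$.

Let $X_t$ be the summand on the left of (4). Since $C_0\ge30$, we have $2\eta\cdot30L^2\gamma\le1$. Using also $\gamma w_{t,\star}\ge1$, we get

$$|X_t|\lesssim L^2\gamma,\qquad\mathbb E_tX_t\lesssim\langle q_t,\tilde w_{t,\star}\rangle,\qquad\mathbb E_tX_t^2\lesssim L^2\gamma\langle q_t,\tilde w_{t,\star}\rangle .$$

One more application of Lemma 2 gives (4). The total failure probability is at most $12T^2K^2L^2e^{-10L}\le1/T$. ∎

### C.2 Implications of $G_c$

Let $R_t=\sum_{i\le t}r_i$.

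**Lemma 9.** *On $G_c$, for all $t$ and in every coordinate,*

$$V_t\ge R_t,\qquad V_t-1/\eta\le U_t\le V_t,\qquad s_t/e\le q_t\le e\,s_t .$$

*Proof.* By (3) and induction, each term in the minimum defining $V_t$ is at least $R_t$.

Let $u<t$. The interval $(u,t]$ is a disjoint union of at most $2L$ blocks. For each of these, use the corresponding term of the minimum, and then (3). This gives

$$V_t-V_u\le R_t-R_u+2C_0\sum_{u<i\le t}w_i+4L\Gamma. \tag{5}$$

The bound $U_t\le V_t$ holds by definition. Fix a coordinate and let $u\le t$ be the last time at which $U_u=V_u$. If $u<t$, the cap is inactive after $u$. By (3) for the top level, and then (5),

$$U_t=V_u+\sum_{u<i\le t}(\hat r_{i,\star}+3C_0w_i)\ge V_u+R_t-R_u+2C_0\sum_{u<i\le t}w_i-\Gamma\ge V_t-5L\Gamma .$$

Since $5L\Gamma=1/\eta$, the ratios $e^{\eta U_t}/e^{\eta V_t}$ lie in $[1/e,1]$. So does the ratio of the normalizing constants, which gives the last claim. ∎

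**Lemma 10.** *On $G_c$, every candidate $a$ satisfies*

$$\sum_t\big(\ell_t(q_t)-\ell_t(a)\big)\lesssim\gamma L^5+\sum_t\langle s_t,w_t\rangle .$$

*Proof.* Put $\Psi_t=\eta^{-1}\ln\sum_{a'}e^{\eta U_t(a')}$ and $y_t=\hat r_{t,\star}+3C_0w_t$. We have $U_t\le U_{t-1}+y_t$ and $\eta|y_t|\le1$. From $e^v\le1+v+v^2$ for $v\le1$, and $w_t\le L$,

$$\Psi_t-\Psi_{t-1}\le\langle q_t,y_t+\eta y_t^2\rangle\le\langle q_t,\hat r_{t,\star}+2\eta\hat r_{t,\star}^2\rangle+5C_0\langle q_t,w_t\rangle .$$

Lemma 9 gives $R_n(a)\le U_n(a)+1/\eta\le\Psi_n+1/\eta$, and $\Psi_0\le\eta^{-1}\ln K$. Summing over $t$ and using (4),

$$R_n(a)-\sum_t\langle q_t,r_t\rangle\lesssim\frac{1+\ln K}\eta+\gamma L^3+\sum_t\langle q_t,w_t\rangle .$$

The left side equals $\sum_t(\ell_t(q_t)-\ell_t(a))$. To finish, use $1/\eta\lesssim\gamma L^4$ and $q_t\le e\,s_t$. ∎

### C.3 Combining the pieces

The question $z$ formed from $c_t$ satisfies $\mathbb E[p^0_z\mid c_t,s_t]=s_t(c_t,\cdot)$. By Lemmas 7 and 1(a), the expected loss of each survey exceeds that of $s_t$ by at most $2\varepsilon$.

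On $G_c$ we have $q_t(c,\cdot)\ge s_t(c,\cdot)/e\ge\alpha s_t(c,\cdot)$. Since $c_t$ is independent of $(s_t,q_t)$, the fallback in Step 3 is used with probability at most $1/T$. When it is used, it changes the expected loss by at most $1$. Hence

$$\mathbb E\,\ell_{t,c_t}(A_t)\le\sum_c\nu(c)\,\mathbb E\,\ell_{t,c}(q_t(c,\cdot))+2\varepsilon+1/T .$$

Apply Lemma 10 in each context with $a=\pi(c)$. Off $G_c$, its left side is at most $T$, because $q_t$ is supported on the candidates. By Lemmas 7 and 1(a),

$$\mathbb E\sum_c\nu(c)\langle s_t(c,\cdot),w_t(c,\cdot)\rangle=\sum_k\mathbb E\,w^{t,k}(\lambda_t)\le L^2\varepsilon .$$

So the phase has regret $\lesssim\gamma L^5+nL^2\varepsilon$. There are at most $L$ phases, with total length at most $2T$, and $T\varepsilon\le\gamma+TD(\gamma)$. This proves the first claim. For the second, replace any $\gamma>0$ by $\max\{\gamma,\sqrt T\}$ and use that $D$ is nonincreasing. ∎

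## D Proof of Theorem 2

The bound $\mathfrak D_T\ge\sqrt T/2$ is part of Lemma 3. In this appendix, put $\gamma=\mathfrak D_T/2$, $\varepsilon=\gamma/T$ and $\Lambda=\log_2(2T)$. Then $D(\gamma)\ge\varepsilon$, and Lemma 3 gives $1/(4\sqrt T)\le\varepsilon\le1$.

### D.1 The dual solution

Let $\lambda$ attain the maximum in (1). By balance, each question has an environment in which both of its actions are optimal. So the positive part in $\operatorname{cost}_x$ can be dropped.

After writing out $\operatorname{cost}_x$ and $\omega_x$, the objective is linear in $(p_x)$ and concave in the environments. The minimax theorem therefore gives $W_x,P_x,P'_x\in\mathcal M_x$ with the following property. Define

$$G_x=d_x(P_x)-d_x(P'_x),\qquad f_x(b)=\ell_{W_x}(b)-\ell_{W_x}(p^0_x)+G_x,$$

$$h_x(b)=h\big((P_x)_b,(P'_x)_b\big),\qquad H(b)=\sum_z\lambda(z)h_z(b),\qquad m_x=\min_{b\in A_x}\{f_x(b)-\gamma H(b)\}.$$

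Then $\sum_x\lambda(x)m_x\ge\varepsilon$.

Taking $b$ to be the better of $a,a'$ under $W_x$ shows that $m_x\le G_x\le2$. Hence $\int_{\varepsilon/2}^2\lambda(m_x\ge g)\,dg\ge\varepsilon/2$. So there is $g\in[\varepsilon/2,2]$ such that $\mathcal X_1=\{x:m_x\ge g\}$ satisfies

$$g\,\lambda(\mathcal X_1)\gtrsim\varepsilon/\Lambda. \tag{6}$$

For $x\in\mathcal X_1$ and $b\in A_x$, we have $G_x>0$ and $f_x(b)\ge g+\gamma H(b)$.

### D.2 The hard environments

Put $u=\varepsilon/(64\kappa g)\le1/(32\kappa)$, and fix $x=(\tau,a,a')\in\mathcal X_1$. By balance, there is an environment

$$N_x=\frac{P_x+P'_x}{2\kappa}+\Big(1-\frac1\kappa\Big)Z_x$$

in which $a$ and $a'$ are both optimal. For $\theta\in[-1,1]$, let

$$Q_x^\theta=(1-u)N_x+uW_x+4\theta u(P_x-P'_x).$$

This is a convex combination of $P_x,P'_x,Z_x,W_x$ in which $P_x$ and $P'_x$ each have weight at least $1/(4\kappa)$. Bounding relative entropy by the $\chi^2$-divergence, for every $b\in\mathcal A$,

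$$\mathrm{KL}\big((Q^\theta_x)_b\,\big\|\,(Q_x^{-\theta})_b\big)\le256\kappa u^2h_x(b)=\frac{4u\varepsilon}g\,h_x(b). \tag{7}$$

Let $\ell^\theta$ be the loss vector of $Q_x^\theta$, which is affine in $\theta$. Define

$$\varphi(\theta)=\min_b\ell^\theta(b),\qquad\Delta^\theta_x(b)=\ell^\theta(b)-\varphi(\theta),\qquad J_x(\theta)=\varphi(0)-\frac{\varphi(\theta)+\varphi(-\theta)}2 .$$

The function $\varphi$ is concave. Using $\varphi(\theta)\le\ell^\theta(a)$ and $\varphi(-\theta)\le\ell^{-\theta}(a')$, we get for $\theta\in[\frac12,1]$ that

$$
\frac{\Delta_x^\theta(b)+\Delta_x^{-\theta}(b)}2=\Delta^0_x(b)+J_x(\theta)\ge\ell^0(b)-\ell^0(p^0_x)+2\theta uG_x\ge uf_x(b)\ge ug+u\gamma H(b).
\tag{8}
$$

Choosing $b$ with $\Delta^0_x(b)=0$ gives $J_x(\theta)\ge ug$.

For an upper bound, note that $J_x(\theta)$ is the average of $\Delta_x^{\pm\theta}$ at a candidate that is optimal for $\ell^0$. The loss difference of two candidates changes by at most $8u$ between $\ell^0$ and $\ell^{\pm\theta}$. So $J_x(\theta)\le8u$.

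The ratio of these two bounds is at most $16/\varepsilon$. Split $[\frac12,1]$ into $\lceil\log_2(16/\varepsilon)\rceil\lesssim\Lambda$ steps of equal length $\delta$. Some step $[\theta_x,\theta_x+\delta]$ then satisfies

$$J_x(\theta_x+\delta)\le2J_x(\theta_x).$$

From now on write $J_x=J_x(\theta_x)$, $Q_x^\pm=Q_x^{\pm\theta_x}$ and $\Delta_x^\pm=\Delta_x^{\pm\theta_x}$.

This choice keeps informative actions expensive under *each* sign. Let $v=\theta_x/(\theta_x+\delta)$, so that $1-v\ge\delta$. Put

$$e_\pm=\varphi(\pm\theta_x)-(1-v)\varphi(0)-v\,\varphi(\pm(\theta_x+\delta)).$$

By concavity $e_\pm\ge0$, and $e_++e_-=2vJ_x(\theta_x+\delta)-2J_x\le2J_x$. Therefore

$$\Delta_x^\pm(b)=(1-v)\Delta_x^0(b)+v\,\Delta_x^{\pm(\theta_x+\delta)}(b)-e_\pm\ge\delta\,\Delta^0_x(b)-2J_x .$$

Together with (8), this gives, for both signs and all $b\in A_x$,

$$u\gamma H(b)\le\big(\Delta^\pm_x(b)+3J_x\big)/\delta. \tag{9}$$

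The values $J_x$ fall into $O(\Lambda)$ dyadic ranges. So there are $J\ge ug=\varepsilon/(64\kappa)$ and $\mathcal X_2\subseteq\mathcal X_1$ such that $J\le J_x\le2J$ on $\mathcal X_2$ and $\lambda(\mathcal X_2)\gtrsim\lambda(\mathcal X_1)/\Lambda$.

Let $\nu$ be $\lambda$ conditioned on $\mathcal X_2$. Combine (6), (7) and (9). For a universal $C$, every sign vector $y\in\{\pm\}^{\mathcal X_2}$, every $x\in\mathcal X_2$ and every $b\in A_x$,

$$
\sum_z\nu(z)\,\mathrm{KL}\big((Q_z^{y_z})_b\,\big\|\,(Q_z^{-y_z})_b\big)\le\frac{4\varepsilon\,uH(b)}{g\,\lambda(\mathcal X_2)}\le\frac{C\Lambda^3}\gamma\big(\Delta_x^{y_x}(b)+J\big).
\tag{10}
$$

### D.3 Combining the pieces

Take $\mathcal C=\mathcal X_2$, where each question has its own type, and reveal $\nu$ to the learner. Draw $y$ uniformly and set $P_{t,x}=Q_x^{y_x}$ in all rounds. Fix any algorithm, and let

$$R=\mathbb E\sum_t\Delta^{y_{c_t}}_{c_t}(A_t)$$

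be its regret averaged over $y$. Every summand is nonnegative.

Put $\gamma'=\gamma/(4C\Lambda^3)$. If $R\ge\gamma'$, we are done. Otherwise let $n=\min\{T,1+\lfloor\gamma'/J\rfloor\}$ and fix $t\le n$.

Let $\mathbb P_y$ be the law of the history before round $t$, and let $y^z$ be $y$ with coordinate $z$ flipped. This flip changes only the signals of context $z$. By the chain rule and (10),

$$\mathbb E_y\sum_z\nu(z)\,\mathrm{KL}(\mathbb P_y\|\mathbb P_{y^z})\le\frac{R+(n-1)J}{4\gamma'}\le\frac12 .$$

The inequalities of Pinsker and Jensen give $\mathbb E_y\sum_z\nu(z)\,\mathrm{TV}(\mathbb P_y,\mathbb P_{y^z})\le1/2$.

By the identity in (8), $\Delta_z^+(b)+\Delta_z^-(b)\ge2J$ for every $b$. Pairing $y$ with $y^z$, the expected regret in round $t$ is thus at least

$$J\ \mathbb E_y\sum_z\nu(z)\big(1-\mathrm{TV}(\mathbb P_y,\mathbb P_{y^z})\big)\ge J/2 .$$

So $R\ge nJ/2\ge\frac12\min\{TJ,\gamma'\}$. Since $TJ\ge\gamma/(64\kappa)$, we conclude that $R\gtrsim\gamma/(\kappa+\Lambda^3)$. ∎

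## E Proof of Proposition 1

Let $N$ be a large multiple of $6$. There is one context of each type $i\in\{1,\dots,N\}$, with two actions $(i,\pm)$. Each $y\in\{\pm1\}^N$, with average $\bar y$, defines an environment in which $(i,\pm)$ has loss $\mp\bar y/2$ and signal $y_i$. Take the convex hull of these environments. The game is $2$-balanced. Let the family consist of all $\nu$ with $\nu(i)\ge1/(2N)$ for every $i$.

Suppose $\nu$ is known. In each context, the signal divided by $N\nu(c_t)$ is an unbiased estimate of the loss difference, and it is bounded by $2$. Exponential weights in each context therefore has regret $O(\sqrt T)$.

Now suppose $\nu$ is unknown. Draw a fair sign $s$ and a uniformly random partition of the contexts into parts of sizes $N/2$, $N/6$ and $N/3$. On these parts, set $(\nu(i),y_i)$ equal to

$$\Big(\frac1{2N},\,s\Big),\qquad\Big(\frac3{2N},\,s\Big),\qquad\Big(\frac3{2N},\,-s\Big).$$

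Use this $y$ in every round and context. Then $\bar y=s/3$, while the signals $y_{c_t}$ are independent fair signs for either value of $s$.

With probability $1-O(T^2/N)$, the observed contexts are distinct. Given this event, the signals and $s$, they form a uniformly random tuple of distinct contexts. So the laws of the observations under $s=\pm1$ are within $O(T^2/N)$ in total variation. In each round, the learner loses $1/3$ with probability at least $1/2-O(T^2/N)$. For large $N$, the regret is at least $T/7$. ∎
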